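# Finite Trace Techniques without Negation: Tight Bounds for Translating LTL to Positive LTLf+

Claude

*Autonomous unpublished manuscript*

## Abstract

LTLf+ specifies properties of infinite traces by combining *leaves*, each of which applies a prefix quantifier to a finite-trace formula. Weinhuber, Prokop, De Giacomo and Vardi translate Linear Temporal Logic (LTL) to LTLf+ with a single exponential blow-up. Their key step, the tight completion, turns $\mathsf{GF}\sigma$, for a co-safety formula $\sigma$, into one leaf of linear size. This step introduces negation, and it does not preserve min-max robustness on real-valued signals.

We determine the cost of avoiding that negation. We first give a negation-free formula $\mathsf{GF}\sigma$ of length $O(k)$ that needs exactly $2^k-1$ leaves if the leaves must be monotone, whatever finite-trace formalism they use and however they are combined. We then give a translation that introduces no negation and produces fewer than $3\cdot 2^m$ leaves for every LTL formula with $m$ fixpoint subformulas. For translations that preserve polarity or robustness, the worst case is therefore $\Theta(2^m)$ leaves. Finally, we give an LTL formula that is monotone, although it uses negation, and that is not equivalent to any positive combination of monotone leaves.

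## 1 Introduction

Linear Temporal Logic (LTL) (Pnueli 1977) is a standard language for objectives in verification, synthesis and planning. In control and reinforcement learning, its formulas are often evaluated on real-valued signals. Conjunction is then read as a minimum and disjunction as a maximum. The resulting *robustness* measures the margin by which the objective is met (Fainekos and Pappas 2009; Donzé and Maler 2010), and it can serve as a reward (Li, Vasile, and Belta 2017).

The logic LTLf+ (Aminof et al. 2025) reduces infinite-trace objectives to finite-trace ones. Its formulas combine *leaves*, which ask that a formula of the finite-trace logic LTLf hold on some prefix, on all prefixes, on infinitely many prefixes, or on almost all prefixes. Algorithms for LTLf+ build one finite automaton and one acceptance label per leaf.

Weinhuber et al. (2026) recently showed how to translate LTL to LTLf+. They apply the exponential normalization of Esparza, Rubio, and Sickert (2024) and then translate the normal form in linear time. The linear step rests on the *tight completion*, which says that a co-safety formula is satisfied now and was *not* satisfied one letter earlier.

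The normalization leaves literals untouched, but the tight completion uses them in both polarities. A leaf can thus be negative in an atom that occurs only positively in the objective, and its robustness can differ from that of the formula it replaces. This raises the question of whether the translation can be improved to preserve polarity and robustness, and at what cost.

**Contribution.** We show that it can, and we determine the worst-case number of leaves up to a constant factor.

1. *The linear step becomes exponential.* The formula $\mathsf{GF}\bigwedge_{i\le k}(s_i\lor\mathsf Fe_i)$ needs no normalization, and the tight completion turns it into one leaf. With monotone leaves, exactly $2^k-1$ are needed (Theorem 1). The leaves may be arbitrary monotone sets of finite traces, combined by an arbitrary Boolean function.
2. *The whole translation stays singly exponential.* Every LTL formula $\varphi$ with $m$ fixpoint subformulas has an equivalent LTLf+ formula that uses only literals of $\varphi$, has fewer than $3\cdot2^m$ leaves, and has length $2^{O(|\varphi|)}$ (Theorem 2). Both the upper and the lower bound carry over to translations that preserve robustness (Corollary 2).
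3. *Semantic monotonicity is not enough.* Some LTL formula over five atoms defines a monotone property that is not a positive combination of monotone leaves, of any size (Theorem 3).

Our lower bounds assume monotone leaves or preservation of robustness. We claim none for translations that only preserve Boolean truth.

## 2 Preliminaries

**LTL.** Formulas are built from $\mathsf{tt}$, $\mathsf{ff}$ and the literals $p,\neg p$, for $p$ in a finite set $\mathsf{AP}$, using $\land,\lor,\mathsf X,\mathsf U,\mathsf W,\mathsf M,\mathsf R$. They are evaluated at positions of traces $w\in\Sigma^\omega$, where $\Sigma=2^{\mathsf{AP}}$.

The formula $\varphi_1\mathsf U\varphi_2$ holds at $i$ if $\varphi_2$ holds at some $j\ge i$ and $\varphi_1$ holds on $[i,j)$. The formula $\varphi_1\mathsf W\varphi_2$ also holds if $\varphi_1$ holds from $i$ onward. The formulas $\varphi_1\mathsf M\varphi_2$ and $\varphi_1\mathsf R\varphi_2$ mean $\varphi_2\mathsf U(\varphi_1\land\varphi_2)$ and $\varphi_2\mathsf W(\varphi_1\land\varphi_2)$. We set $\mathsf F\varphi=\mathsf{tt}\,\mathsf U\varphi$ and $\mathsf G\varphi=\varphi\,\mathsf W\,\mathsf{ff}$. By $\neg\varphi$ we mean the formula obtained by pushing the negation to the atoms, which exchanges $\mathsf U$ with $\mathsf R$ and $\mathsf W$ with $\mathsf M$.

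**Fixpoint classification.** A *fixpoint formula* $\theta$ has main operator $\mathsf U$ or $\mathsf M$ (type $\mu$), or $\mathsf W$ or $\mathsf R$ (type $\nu$). If its operands are $\varphi_1,\varphi_2$, let $(\alpha_\theta,\beta_\theta)$ be $(\varphi_1,\varphi_2)$ for $\mathsf U,\mathsf W$, and $(\varphi_2,\varphi_1\land\varphi_2)$ for $\mathsf M,\mathsf R$. Then $\theta\equiv\alpha_\theta\mathsf U\beta_\theta$ for type $\mu$, and $\theta\equiv\alpha_\theta\mathsf W\beta_\theta$ for type $\nu$.

Let $\Theta(\psi)$ be the set of fixpoint subformulas of $\psi$, and let $\Theta_\theta=\Theta(\theta)\setminus\{\theta\}$. The fixpoint subformulas of $\alpha_\theta$ and $\beta_\theta$ lie in $\Theta_\theta$. Inductions on formulas may therefore treat $\alpha_\theta$ and $\beta_\theta$ as smaller than $\theta$.

**LTLf.** LTLf (De Giacomo and Vardi 2013) uses the same clauses on non-empty finite traces, with positions restricted to the trace. At the last position $\mathsf X\varphi$ is false, while its dual, the weak next $\mathsf N\varphi$, is true. We write $\mathit{last}=\mathsf N\,\mathsf{ff}$ and $w[i..n]=w_i\cdots w_n$. "Almost all" means all but finitely many.

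**LTLf+.** For a set $V\subseteq\Sigma^+$, the *leaves* $\exists V$, $\forall V$, $\forall\exists V$ and $\exists\forall V$ hold on $w$ if, respectively, some, all, infinitely many or almost all non-empty prefixes of $w$ lie in $V$. A *positive combination* of leaves is a finite formula built from them with $\land$ and $\lor$.

An LTLf+ formula is a positive combination of leaves whose sets are given by LTLf formulas. Outer negations can be pushed into the leaves (Aminof et al. 2025). We always count *distinct* leaves.

**Monotonicity.** A formula is *positive* if it contains no negated atom. For traces of the same length, $u\le v$ means $u_i\subseteq v_i$ for all $i$. A set of traces is *monotone* if it is upward closed, and a leaf is monotone if its set $V$ is. The leaves of a positive LTLf+ formula are monotone. We write $\top$ for the letter $\mathsf{AP}$.

**Robustness.** A *signal* $w$ assigns a value $w_i(p)\in[-1,1]$ to each atom at each position $i\in\mathbb N$. The *robustness* $\rho(\chi,w)$ of an LTL or LTLf+ formula is obtained by reinterpreting the semantic clauses:

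- True and false become $1$ and $-1$.
- The literals $p$ and $\neg p$ become $w_i(p)$ and $-w_i(p)$.
- Conjunction and universal quantification become infima.
- Disjunction and existential quantification become suprema.

The four prefix quantifiers thus become $\sup$, $\inf$, $\limsup$ and $\liminf$. Two formulas are *robustly equivalent* if they have the same robustness on every signal. Signals with values $\pm1$ show that this implies ordinary equivalence.

## 3 Negation in the Tight Completion

A *co-safety formula* is built from constants and literals with $\land,\lor,\mathsf X,\mathsf U$. We read such a formula on both finite and infinite traces, using the following known fact.

**Lemma 1** (Kupferman and Vardi 2001; Cimatti et al. 2023; see Lemmas 1–3 of Weinhuber et al. 2026). *Let $\sigma$ be a co-safety formula, $w\in\Sigma^\omega$ and $i\ge0$. The set of $n\ge i$ with $w[i..n]\models\sigma$ is upward closed. It is non-empty iff $w,i\models\sigma$.*

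The least such $n$ is the *completion index* $c_\sigma(i)$. Weinhuber et al. (2026) define
$$\mathsf{tight}(\sigma)=\sigma\land(\mathit{last}\lor\neg\mathsf{chop}(\sigma)),$$
where $\mathsf{chop}(\sigma)$ says that $\sigma$ holds once the last letter is removed. Their Theorem 2 states that $\mathsf{GF}\sigma\equiv\forall\exists\,\mathsf F\,\mathsf{tight}(\sigma)$.

This equivalence is not robust. Take $\sigma=a\land\mathsf{XF}b$, for which
$$\mathsf{chop}(\sigma)=a\land\mathsf X(\neg\mathit{last}\land\mathsf F(\neg\mathit{last}\land b)).$$
Give $a$ the value $1$ at the positions $0,3,6,\dots$ and $b$ the value $1$ at the positions $2,5,8,\dots$. Let all other values be $0$. Then $\mathsf{GF}\sigma$ has robustness $1$.

On $w[i..n]$, the formula $\sigma$ has a positive value only if $3$ divides $i$ and $n\ge i+2$. In that case position $i+1$ gives $\mathsf{chop}(\sigma)$ a value of at least $0$. So $\mathsf{tight}(\sigma)$ never has a positive value, and neither does the leaf.

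A standard thresholding argument shows that preserving robustness and avoiding negation are the same problem.

**Proposition 1.** *Let $\varphi$ be a positive LTL formula and $\Psi$ an LTLf+ formula.*

*(a) If $\Psi$ is positive and equivalent to $\varphi$, then it is robustly equivalent to $\varphi$.*

*(b) Suppose $|\rho(\Psi,w)-\rho(\varphi,w)|<1$ on all signals with values in $\{0,1\}$. Then replacing every negated atom of $\Psi$ by $\mathsf{ff}$ yields a formula equivalent to $\varphi$.*

*Proof.* (a) For a signal $w$ and $c\in(-1,1)$, let $w^c_i=\{p:w_i(p)>c\}$. Every positive $\chi$ satisfies
$$\rho(\chi,w)>c\ \Longrightarrow\ w^c\models\chi\ \Longrightarrow\ \rho(\chi,w)\ge c,$$
because these implications hold for atoms and constants and are preserved by infima and suprema. If the two robustness values differed, then for any $c$ strictly between them, $w^c$ would distinguish $\varphi$ from $\Psi$.

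(b) On such signals all values lie in $\{-1,0,1\}$. Hence the two robustness values coincide, and suprema and infima over non-empty ranges are attained. A negated atom never has value $1$. By induction, a formula has value $1$ iff the trace $w^{1/2}$ satisfies it after its negated atoms are replaced by $\mathsf{ff}$. ∎

## 4 Bounding the Number of Monotone Leaves

**Intuition.** Suppose that events of several kinds occur infinitely often, separated by very long pauses. A monotone leaf can test whether at least one kind from a fixed set recurs. We show that on suitably sparse traces it can do nothing more.

Fix a *background* trace $o\in\Sigma^\omega$. For a trace $b$, let $b^{[x]}$ be $b$ with its first $x$ letters replaced by $\top$. For $b\ge o$ and $x\le y$, let $\langle x,y,b\rangle$ be the trace that carries $\top$ before position $x$, follows $o$ on $[x,y)$, and follows $b$ from position $y$ onward. It increases with $x$ and decreases with $y$.

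**Definition 1 (Ignoring and detecting).** A monotone leaf *ignores* $b$ if it is false on $b^{[x]}$ for every $x$. It *detects* $b\ge o$ if it has the form $\forall\exists V$ and there is an $x$ such that, for every $y\ge x$, some prefix of $\langle x,y,b\rangle$ of length greater than $y$ lies in $V$.

By monotonicity, a leaf that does not ignore $b$ holds on $b^{[x]}$ for almost all $x$. Likewise, if $x$ witnesses detection, so does every larger number.

**Definition 2 (Mixture).** Let $I$ be a finite non-empty set of traces above $o$. A *mixture* of $I$ is a trace $w$ for which there are $t_0<t_1<\cdots$ and $b_0,b_1,\ldots\in I$ such that:

- $w$ carries $\top$ before position $t_0$;
- $w$ follows $o$ on $[t_{2j},t_{2j+1})$ and the trace $b_j$ on $[t_{2j+1},t_{2j+2})$;
- every member of $I$ equals $b_j$ for infinitely many $j$.

**Lemma 2.** *Given finitely many monotone leaves and a set $I$ as above, there is a mixture $w$ of $I$ such that, for each of these leaves $\Lambda$,*
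$$w\models\Lambda\iff\Lambda\text{ does not ignore }o\text{, or }\Lambda\text{ detects some }b\in I.$$

*Proof.* Let $b_0,b_1,\dots$ cycle through $I$. Choose $t_0$ so large that $o^{[t_0]}$ satisfies every given leaf that does not ignore $o$, and that $t_0$ witnesses every detection of a member of $I$ by a given leaf.

Given $x=t_{2j}$, choose $y=t_{2j+1}>x$ satisfying two conditions.

1. For each leaf $\forall V$ or $\exists\forall V$ that ignores $o$, some prefix of $o^{[x]}$ of length at most $y$ lies outside $V$. For $\exists\forall V$, this prefix is longer than $x$.
2. For each leaf $\forall\exists V$ that does not detect $b_j$, no prefix of $\langle x,y,b_j\rangle$ longer than $y$ lies in $V$.

Condition 1 holds for almost all $y$, since these leaves are false on $o^{[x]}$. For each leaf, condition 2 holds for some $y$ by Definition 1. It then holds for all larger $y$, since $\langle x,y,b_j\rangle$ decreases with $y$.

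Next, using the choice of $t_0$, choose $t_{2j+2}>y$ satisfying a third condition.

3. For each leaf $\forall\exists V$ that detects $b_j$, some prefix of $\langle t_0,y,b_j\rangle$ with length in $(y,t_{2j+2}]$ lies in $V$.

This defines $w$.

($\Leftarrow$) Since $w\ge o^{[t_0]}$, the trace $w$ satisfies the leaves that do not ignore $o$. Before position $t_{2j+2}$, it lies above $\langle t_0,t_{2j+1},b_j\rangle$. So if $\forall\exists V$ detects a member of $I$, condition 3 gives infinitely many prefixes of $w$ in $V$.

($\Rightarrow$) Suppose $\Lambda$ ignores $o$ and detects no member of $I$. We show that $w\not\models\Lambda$.

- If $\Lambda=\exists V$, then $V$ contains no trace $\top^x$. By monotonicity, $V$ is empty.
- Suppose $\Lambda$ is $\forall V$ or $\exists\forall V$. Before position $t_{2j+1}$, the trace $w$ lies below $o^{[t_{2j}]}$. Condition 1 thus gives a prefix of $w$ outside $V$, and for $\exists\forall V$ it gives infinitely many.
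- Suppose $\Lambda=\forall\exists V$. Since $o\le b_j$, the trace $w$ lies below $\langle t_{2j},t_{2j+1},b_j\rangle$ at all positions before $t_{2j+3}$. By condition 2, no prefix of $w$ with length in $(t_{2j+1},t_{2j+3}]$ lies in $V$. These intervals cover all lengths greater than $t_1$. ∎

For $k\ge1$, write $[k]=\{1,\dots,k\}$ and let
$$\varphi_k=\mathsf{GF}\bigwedge_{i\in[k]}(s_i\lor\mathsf Fe_i).$$
This formula is positive, has length $O(k)$, and has $k+2$ fixpoint subformulas. Let $E(w)=\{i:w\models\mathsf{GF}e_i\}$. At almost all positions, $\mathsf Fe_i$ holds iff $i\in E(w)$. Hence
$$w\models\varphi_k\iff w\models\mathsf{GF}\bigwedge_{i\notin E(w)}s_i.\tag{1}$$

**Theorem 1.** *Every Boolean combination of monotone leaves that is equivalent to $\varphi_k$ has at least $2^k-1$ leaves. Some positive LTLf+ formula with exactly $2^k-1$ leaves is equivalent to $\varphi_k$.*

*Proof.* Take the background $o=\emptyset^\omega$ and the constant traces
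$$\bar e_i=\{e_i\}^\omega,\qquad \bar s_K=\{s_i:i\notin K\}^\omega\quad(K\subseteq[k]).$$
For $E\subsetneq[k]$, let
$$I_E=\{\bar e_i:i\in E\}\cup\{\bar s_K:K\not\subseteq E\}.$$
This set contains $\bar s_{[k]}$, so it is non-empty.

Every mixture $w$ of $I_E$, or of $I_E\cup\{\bar s_E\}$, has $E(w)=E$. In a mixture of $I_E$, every letter from position $t_0$ onward lacks some $s_i$ with $i\notin E$. In a mixture of $I_E\cup\{\bar s_E\}$, infinitely many letters contain all these atoms. By (1), the former violates $\varphi_k$ and the latter satisfies it.

Apply Lemma 2 to both sets, with the leaves of the given combination. The two resulting traces must differ on some leaf $\Lambda_E$. By the lemma, $\Lambda_E$ detects $\bar s_E$ and no member of $I_E$.

If $\Lambda_E=\Lambda_{E'}$, then $\bar s_E\notin I_{E'}$, so $E\subseteq E'$. By symmetry $E=E'$. There are therefore at least $2^k-1$ leaves.

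For the second claim, consider
$$\bigwedge_{E\subsetneq[k]}\forall\exists\,\mathsf F\Big(\mathit{last}\land\big(\bigvee_{i\notin E}e_i\lor\bigwedge_{i\notin E}s_i\big)\Big).$$
On a trace $w$, the conjuncts with $E(w)\not\subseteq E$ are true. If $E(w)=[k]$, these are all the conjuncts, and $\varphi_k$ is true as well. Otherwise, each remaining conjunct says $\mathsf{GF}\bigwedge_{i\notin E}s_i$, and the strongest is the one with $E=E(w)$. The claim follows from (1). ∎

The bound on the number of leaves does not depend on having many atoms.

**Corollary 1.** *For every $k\ge2$ there is a positive LTL formula over four atoms, with length $O(k\log k)$ and $k+2$ fixpoint subformulas, such that every equivalent Boolean combination of monotone leaves has at least $2^k-1$ leaves.*

The proof, in Appendix B, encodes letters as blocks.

## 5 Translating Limit Behavior without Negation

We now build a translation that matches Theorem 1, starting with formulas $\mathsf{GF}\psi$ and $\mathsf{FG}\psi$.

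On the way to the tight completion, Weinhuber et al. (2026) consider translating $\mathsf{GF}(a\land\mathsf X(b\,\mathsf U\,c))$ to $\forall\exists\,\mathsf F(a\land\mathsf X(b\,\mathsf U(c\land\mathit{last})))$. They discard this positive leaf because it wrongly accepts $\{a\}\{b,c\}^\omega$. On that trace, $b\,\mathsf U\,c$ holds at almost all positions. We generalize the discarded leaf and show that such subformulas are its only source of error.

**Definition 3 (Touch).** For a co-safety formula $\sigma$, the LTLf formula $\mathsf{touch}(\sigma)$ is defined as follows, where $\ell$ is a literal or a constant:
$$\begin{aligned}
\mathsf{touch}(\ell)&=\ell\land\mathit{last},\\
\mathsf{touch}(\sigma_1\lor\sigma_2)&=\mathsf{touch}(\sigma_1)\lor\mathsf{touch}(\sigma_2),\\
\mathsf{touch}(\sigma_1\land\sigma_2)&=(\mathsf{touch}(\sigma_1)\land\sigma_2)\lor(\sigma_1\land\mathsf{touch}(\sigma_2)),\\
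\mathsf{touch}(\mathsf X\sigma_1)&=\mathsf X\,\mathsf{touch}(\sigma_1),\\
\mathsf{touch}(\sigma_1\mathsf U\sigma_2)&=\sigma_1\,\mathsf U\,\big(\mathsf{touch}(\sigma_2)\lor(\mathsf{touch}(\sigma_1)\land\mathsf X(\sigma_1\mathsf U\sigma_2))\big).
\end{aligned}$$

Intuitively, $\mathsf{touch}(\sigma)$ says that *some* way of satisfying $\sigma$ uses the last letter. The tight completion requires this of *every* way.

**Lemma 3.** *Let $\sigma$ be a co-safety formula, $w\in\Sigma^\omega$ and $i\ge0$.*

*(a) On finite traces, $\mathsf{touch}(\sigma)$ implies $\sigma$.*

*(b) If $w,i\models\sigma$, then $w[i..c_\sigma(i)]\models\mathsf{touch}(\sigma)$.*

*(c) If every $\mathsf U$-subformula of $\sigma$ fails at infinitely many positions of $w$, then $w[i..n]\models\mathsf{touch}(\sigma)$ for only finitely many $n$.*

The proof is in Appendix C. To meet the hypothesis of (c), we guess the subformulas that hold almost always and remove them. Let $\mathrm{Per}(w)$ and $\mathrm{Rec}(w)$ be the sets of fixpoint formulas $\theta$ with $w\models\mathsf{FG}\theta$ and $w\models\mathsf{GF}\theta$, respectively.

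**Definition 4 (Recurrence leaf).** Let $K$ be a set of fixpoint formulas. The rewrite $\psi[K]$ fixes literals and constants, commutes with $\land,\lor,\mathsf X$, and acts on a fixpoint formula by
$$\theta[K]=\begin{cases}\mathsf{tt}&\text{if }\theta\in K,\\ \alpha_\theta[K]\ \mathsf U\ \beta_\theta[K]&\text{otherwise.}\end{cases}$$
The result is a co-safety formula that depends only on $\psi$ and $K\cap\Theta(\psi)$. We set
$$\mathsf{rec}(\psi,K)=\forall\exists\,\mathsf F\,\mathsf{touch}(\psi[K]).$$

**Lemma 4.** *Let $\psi$ be an LTL formula and $w\in\Sigma^\omega$.*

*(a) If $K\supseteq\mathrm{Per}(w)\cap\Theta(\psi)$ and $w\models\mathsf{GF}\psi$, then $w\models\mathsf{rec}(\psi,K)$.*

*(b) If $K\cap\Theta(\psi)=\mathrm{Per}(w)\cap\Theta(\psi)$ and $w\models\mathsf{rec}(\psi,K)$, then $w\models\mathsf{GF}\psi$.*

*Proof.* Write $P=\mathrm{Per}(w)$. We first show by induction that every formula $\chi$ agrees with $\chi[P]$ at almost all positions of $w$. Only the case of a fixpoint formula $\theta\notin P$ needs an argument. If $\theta$ has type $\nu$, then $\mathsf G\alpha_\theta$ holds nowhere, as it would imply $\mathsf{FG}\theta$. So for either type, $\theta$ agrees everywhere with $\alpha_\theta\mathsf U\beta_\theta$. Both operands agree with their rewrites from some position onward, and from that position $\theta$ agrees with $\theta[P]$.

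(a) The formula $\psi[P]$ implies $\sigma=\psi[K]$, since the latter only replaces more subformulas by $\mathsf{tt}$. Hence $\sigma$ holds at infinitely many positions $i$. By Lemma 3(b), each prefix $w[0..c_\sigma(i)]$ satisfies $\mathsf F\,\mathsf{touch}(\sigma)$. As $c_\sigma(i)\ge i$, there are infinitely many such prefixes.

(b) Here $\sigma=\psi[K]=\psi[P]$. Every $\mathsf U$-subformula of $\sigma$ is $\theta[P]$ for some $\theta\notin P$, so it fails infinitely often. By assumption, infinitely many $n$ have an $i\le n$ with $w[i..n]\models\mathsf{touch}(\sigma)$. By Lemma 3(c), infinitely many different $i$ occur. By Lemmas 3(a) and 1, $\sigma$ holds in $w$ at all of them, and $\psi$ holds at almost all of them. ∎

Persistence is dual. Let $\overline K=\{\neg\theta:\theta\in\Theta(\psi)\setminus K\}$ and define
$$\mathsf{per}(\psi,K)=\exists\forall\,\neg\mathsf F\,\mathsf{touch}\big((\neg\psi)[\overline K]\big).$$
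Each literal is negated twice, so this leaf contains only literals of $\psi$.

**Lemma 5.** *Let $\psi$ be an LTL formula and $w\in\Sigma^\omega$.*

*(a) If $K\cap\Theta(\psi)\subseteq\mathrm{Rec}(w)$ and $w\models\mathsf{per}(\psi,K)$, then $w\models\mathsf{FG}\psi$.*

*(b) If $K\cap\Theta(\psi)=\mathrm{Rec}(w)\cap\Theta(\psi)$ and $w\models\mathsf{FG}\psi$, then $w\models\mathsf{per}(\psi,K)$.*

*Proof.* The leaf $\mathsf{per}(\psi,K)$ is the negation of $\mathsf{rec}(\neg\psi,\overline K)$. Moreover, $\Theta(\neg\psi)=\{\neg\theta:\theta\in\Theta(\psi)\}$, and $\neg\theta\in\mathrm{Per}(w)$ iff $\theta\notin\mathrm{Rec}(w)$. The claims are thus the contrapositives of Lemma 4 for $\neg\psi$ and $\overline K$. ∎

## 6 Translating Bodies

It remains to evaluate a formula at position $0$ once its limit behavior is known. Like Weinhuber et al. (2026), we use an LTLf formula whose value on growing prefixes converges to the right answer. Ours depends on only one bit per fixpoint subformula, which keeps the number of leaves small.

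**Definition 5 (Lower and upper readings).** Let $C$ be a set of fixpoint formulas. The maps $\mathsf{lo}_C$ and $\mathsf{hi}_C$ fix literals and constants and commute with $\land$ and $\lor$. Further,
$$\mathsf{lo}_C(\mathsf X\psi)=\mathsf X\,\mathsf{lo}_C(\psi),\qquad\mathsf{hi}_C(\mathsf X\psi)=\mathsf N\,\mathsf{hi}_C(\psi).$$
A fixpoint formula $\theta$ has a strong and a weak reading,
$$\mathsf{str}=\mathsf{lo}_C(\alpha_\theta)\ \mathsf U\ \mathsf{lo}_C(\beta_\theta),\qquad\mathsf{wk}=\mathsf{hi}_C(\alpha_\theta)\ \mathsf W\ \mathsf{hi}_C(\beta_\theta),$$
which are assigned as follows.

| Type of $\theta$ | $\theta\in C$ | $\mathsf{lo}_C(\theta)$ | $\mathsf{hi}_C(\theta)$ |
|---|---|---|---|
| $\mu$ | no | $\mathsf{str}$ | $\mathsf{str}$ |
| $\mu$ | yes | $\mathsf{str}$ | $\mathsf{wk}$ |
| $\nu$ | no | $\mathsf{str}$ | $\mathsf{wk}$ |
| $\nu$ | yes | $\mathsf{wk}$ | $\mathsf{wk}$ |

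The intended set is $C(w)$. It consists of the formulas of type $\mu$ in $\mathrm{Rec}(w)$ and the formulas of type $\nu$ in $\mathrm{Per}(w)$.

Intuitively, for $C=C(w)$, the operators $\mathsf U$ and $\mathsf W$ coincide on $w$ in the two middle rows. In the other two rows $\theta$ is eventually constant, and a long prefix settles its finitely many exceptions.

**Lemma 6.** *Let $\varphi$ be an LTL formula and $w\in\Sigma^\omega$.*

*(a) If $C=C(w)\cap\Theta(\varphi)$ and $w\models\varphi$, then $w\models\exists\forall\,\mathsf{lo}_C(\varphi)$.*

*(b) If $C\subseteq C(w)$ and $w\models\exists\forall\,\mathsf{lo}_C(\varphi)$, then $w\models\varphi$.*

The proof, in Appendix D, shows that the two readings converge from below and from above.

## 7 Putting the Pieces Together

We combine the leaves by guessing limit behavior and verifying it from the inside out, as in Esparza, Křetínský, and Sickert (2020). Fix $\varphi$, let $\Theta=\Theta(\varphi)$, and split it by type into $\Theta^\mu$ and $\Theta^\nu$. The intended guess for $w$ is
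$$M_w=\{\theta\in\Theta:w\models\mathsf{GF}\beta_\theta\},\qquad N_w=\{\theta\in\Theta:w\models\mathsf{FG}(\alpha_\theta\lor\beta_\theta)\}.$$

For $M,N\subseteq\Theta$, define
$$\begin{aligned}
P_{M,N}&=(\Theta^\mu\cap M\cap N)\cup(\Theta^\nu\cap N),\\
R_{M,N}&=M\cup(\Theta^\nu\cap N),\\
C_{M,N}&=(\Theta^\mu\cap M)\cup(\Theta^\nu\cap N).
\end{aligned}$$
Whether $\theta$ belongs to one of these sets depends only, and monotonically, on whether it belongs to $M$ and to $N$.

For $(M_w,N_w)$, the three sets are $\mathrm{Per}(w)\cap\Theta$, $\mathrm{Rec}(w)\cap\Theta$ and $C(w)\cap\Theta$. This follows from the identities
$$\begin{aligned}
\mathsf{GF}(\alpha\mathsf U\beta)&\equiv\mathsf{GF}\beta,&
\mathsf{FG}(\alpha\mathsf U\beta)&\equiv\mathsf{GF}\beta\land\mathsf{FG}(\alpha\lor\beta),\\
\mathsf{FG}(\alpha\mathsf W\beta)&\equiv\mathsf{FG}(\alpha\lor\beta),&
\mathsf{GF}(\alpha\mathsf W\beta)&\equiv\mathsf{GF}\beta\lor\mathsf{FG}(\alpha\lor\beta).
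\end{aligned}$$

Lemma 4(b) needs an exact guess, whereas a positive formula can only verify that a guess is not too large. We therefore check the recurrence leaf for *every* superset of the guess.

**Theorem 2.** *Every LTL formula $\varphi$ with $m$ fixpoint subformulas is equivalent to*
$$\begin{aligned}
\bigvee_{M,N\subseteq\Theta}\Big(\ \exists\forall\,\mathsf{lo}_{C_{M,N}}(\varphi)\ &\land\bigwedge_{\theta\in M}\ \bigwedge_{P_{M,N}\cap\Theta_\theta\,\subseteq\,K\,\subseteq\,\Theta_\theta}\mathsf{rec}(\beta_\theta,K)\\
&\land\bigwedge_{\theta\in N}\mathsf{per}(\alpha_\theta\lor\beta_\theta,\ R_{M,N}\cap\Theta_\theta)\Big).
\end{aligned}$$
*This LTLf+ formula contains only literals of $\varphi$. It has fewer than $3\cdot2^m$ leaves, each with $O(|\varphi|)$ distinct subformulas, and its length is $2^{O(|\varphi|)}$.*

*Proof.* ($\Rightarrow$) If $w\models\varphi$, then the disjunct for $(M_w,N_w)$ holds by Lemmas 6(a), 4(a) and 5(b).

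($\Leftarrow$) Suppose $w$ satisfies the disjunct for $(M,N)$. We show by induction on $|\Theta_\theta|$ that $\theta\in M$ implies $\theta\in M_w$, and that $\theta\in N$ implies $\theta\in N_w$. The induction hypothesis gives
$$P_{M,N}\cap\Theta_\theta\subseteq\mathrm{Per}(w),\qquad R_{M,N}\cap\Theta_\theta\subseteq\mathrm{Rec}(w).$$

If $\theta\in M$, the first inclusion shows that the disjunct contains $\mathsf{rec}(\beta_\theta,K)$ for $K=\mathrm{Per}(w)\cap\Theta_\theta$. Lemma 4(b) gives $\theta\in M_w$. If $\theta\in N$, the second inclusion and Lemma 5(a) give $\theta\in N_w$.

Hence $C_{M,N}\subseteq C(w)$, and Lemma 6(b) gives $w\models\varphi$.

We have already seen that the persistence leaves contain only literals of $\varphi$. For the other leaves this is immediate from Definitions 3–5.

There are at most $2^m$ leaves $\exists\forall\,\mathsf{lo}_C(\varphi)$. List $\Theta$ by non-decreasing length. Its $j$-th member $\theta$ has $|\Theta_\theta|\le j-1$. So there are at most $\sum_{j\le m}2^{j-1}=2^m-1$ leaves of the form $\mathsf{rec}$, and the same bound holds for $\mathsf{per}$.

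Each rewrite creates a bounded number of new subformulas per subformula of its input. Every leaf therefore has $O(|\varphi|)$ distinct subformulas, and hence length $2^{O(|\varphi|)}$. There are $2^{O(m)}$ occurrences of leaves. ∎

The DFA of an LTLf formula is at most doubly exponential in its number of distinct subformulas (De Giacomo and Vardi 2013, 2015). The product construction of Aminof et al. (2025), applied to our leaves, therefore still has $2^{2^{O(|\varphi|)}}$ states.

**Corollary 2.** *Consider translations from LTL to LTLf+ whose output must be robustly equivalent to the input. For inputs with $m\ge4$ fixpoint subformulas, the optimal worst-case number of leaves lies between $2^{m-2}-1$ and $3\cdot2^m$. The lower bound holds already over four atoms, and even if errors smaller than $1$ are allowed. If the number of atoms is unrestricted, the optimal worst-case length is $2^{\Theta(|\varphi|)}$.*

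*The same bounds hold for translations whose output must be equivalent to the input and use only its literals.*

*Proof.* For the upper bound, replace each literal $\neg p$ by a fresh atom $p'$ and apply Theorem 2. Both formulas are now positive, so they are robustly equivalent by Proposition 1(a). In particular they agree on signals with $w_i(p')=-w_i(p)$, so we may substitute $\neg p$ back.

For the lower bound, take the formulas of Theorem 1 or Corollary 1 with $k=m-2$. Proposition 1(b) turns their translations into equivalent positive formulas without adding leaves, so those two results apply.

The last claim follows directly from Theorems 1 and 2 and Corollary 1. ∎

## 8 A Monotone Formula without a Positive Translation

Theorem 2 gives monotone leaves for every positive LTL formula. One might hope for the same whenever the *property* is monotone. We show that this fails, even with non-regular leaves. The example borrows from Kuperberg (2023) the idea of two shifted copies of a cyclic pattern, with overfull letters accepted outright.

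Take atoms $p_0,\dots,p_4$ and identify letters with subsets of $\mathbb Z_5$. A letter is *crowded* if it contains $i$ and $i+1$ for some $i$.

**Definition 6 (Switch).** A *thread* of $w$ on $[x,y]$ is a sequence $i_x,\dots,i_y$ with $i_t\in w_t$ and $i_{t+1}-i_t\in\{0,1\}$. It is a *switch* if $i_x+2\in w_x$ and $i_y-2\in w_y$. Let $L$ consist of the traces that have infinitely many crowded letters, or in which switches start at infinitely many positions.

Intuitively, a switch starts as the left member of a pair $\{i,i+2\}$ and ends as the right member of a pair. Adding atoms destroys neither crowded letters nor switches, so $L$ is monotone.

**Lemma 7.** *$L$ is defined by an LTL formula $\mathsf{GF}\sigma$ in which $\sigma$ is a co-safety formula.*

The formula is given in Appendix E. With the tight completion, $L$ thus needs just one leaf.

**Theorem 3.** *The monotone LTL property $L$ is not defined by any positive combination of monotone leaves.*

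*Proof.* Suppose $\Psi$ is such a combination. A *walk* is a sequence $\gamma\in\mathbb Z_5^\omega$ whose increments are $0$ or $1$. Let $b(\gamma)$ be the trace with letters $\{\gamma_t,\gamma_t+2\}$.

No letter of $b(\gamma)$ is crowded. A switch in $b(\gamma)$ would have to start at a left member $\gamma_x$. It would then follow $\gamma$, because $\gamma_{t+1}+2-\gamma_t\in\{2,3\}$. It could never end, because $\gamma_y-2\notin\{\gamma_y,\gamma_y+2\}$. Membership in $L$ is unaffected by changing finitely many letters, so
$$b(\gamma)^{[x]}\notin L\quad\text{for every walk }\gamma\text{ and every }x.\tag{2}$$

We next find a walk $\gamma$ such that each leaf of $\Psi$ ignores $b(\gamma)$ iff it ignores $b(\gamma-2)$. Let $\xi_0,\xi_1,\dots$ be independent and uniform in $\mathbb Z_5$. Put $\gamma_{4j}=\xi_j$. During the next four steps, let $\gamma$ increase until it reaches $\xi_{j+1}$ and then stay there.

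For a leaf $\Lambda$, consider the event that $\Lambda$ ignores $b(\gamma)$. It is measurable, since every leaf defines a Borel set. By monotonicity it depends only on the traces $b(\gamma)^{[x]}$ for large $x$, so it is a tail event of $(\xi_j)$. By Kolmogorov's zero-one law, its probability is $0$ or $1$.

Subtracting $2$ from every $\xi_j$ preserves the distribution and turns $\gamma$ into $\gamma-2$. So the event that $\Lambda$ ignores $b(\gamma-2)$ has the same probability, and the two events almost surely coincide. As $\Psi$ has finitely many leaves, the required walk exists.

Fix this walk. Let $b=b(\gamma)$ and $c=b(\gamma-2)$, and take the background $o$ with letters $\{\gamma_t\}$. Then $o\le b$ and $o\le c$. Let $w$ be the mixture of $\{b,c\}$ that Lemma 2 gives for the leaves of $\Psi$.

The walk $\gamma$ is a thread of $w$ on every interval. It is a switch from any position in a $b$-phase to any later position in a $c$-phase. Hence $w\in L$, and $w\models\Psi$.

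Let $\Lambda$ be a leaf that ignores $b$. It also ignores $c$, by the choice of $\gamma$, and it ignores $o$, by monotonicity. Moreover, it does not detect $b$. Indeed, if $\Lambda=\forall\exists V$, then for each $x$ only finitely many prefixes of $b^{[x]}$ lie in $V$, and $\langle x,y,b\rangle\le b^{[x]}$ for all $y\ge x$. For the same reason it does not detect $c$. By Lemma 2, $\Lambda$ is false on $w$.

Every other leaf holds on $b^{[x]}$ for almost all $x$. So some $b^{[x]}$ satisfies all leaves that $w$ satisfies. Since $\Psi$ is a positive combination, $b^{[x]}\models\Psi$, contradicting (2). ∎

## 9 Conclusion

The negation in the tight completion is what allows normal forms to be translated to LTLf+ in linear size. Without it, a single formula $\mathsf{GF}\sigma$ can require exponentially many leaves, and no richer logic for monotone leaves helps. All of LTL can nevertheless be translated while preserving polarity and robustness, and $\Theta(2^m)$ leaves are necessary and sufficient in the worst case. In particular, the robustness of any LTL formula is a finite min-max combination of upper and lower limits of finite-trace robustness values.

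Two questions remain. Over a fixed set of at least four atoms, our bounds on length are $2^{\Omega(|\varphi|/\log|\varphi|)}$ and $2^{O(|\varphi|)}$, and we do not know the exact order. We also do not know how to decide whether a monotone LTL property is a positive combination of monotone leaves.

## A Related Work

**Normal forms and LTLf+.** McNaughton (1966) showed that every ω-regular property is a Boolean combination of leaves $\forall\exists V$ with $V$ regular. The version for temporal logic is due to Lichtenstein, Pnueli, and Zuck (1985). It underlies both the hierarchy of Manna and Pnueli (1990) and LTLf+. These results place no monotonicity requirement on the leaves.

The closest work is that of Weinhuber et al. (2026), from which we take the completion index, the example that suggests Definition 3, and the use of a convergent body. The rewrite in Definition 4 and the induction in Theorem 2 adapt Esparza, Křetínský, and Sickert (2020) and Esparza, Rubio, and Sickert (2024). Unlike their co-safety rewrite, ours also replaces *least* fixpoints by $\mathsf{tt}$, which is what makes Lemma 3(c) applicable. Weak and strong readings on truncated traces go back to Eisner et al. (2003).

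**Positive versus monotone.** Kuperberg (2023) exhibits a monotone first-order language of finite words with no positive first-order definition. Kuperberg and Moreau (2024) show that positive first-order logic and positive LTL coincide on finite words. Theorem 3 concerns a different obstacle, since it allows every monotone language of finite words in a leaf, including Kuperberg's. In descriptive set theory, Dougherty (1987) separates monotone from positive sets within the Borel hierarchy.

The construction of a trace in stages in Lemma 2 is in the tradition of Landweber (1969). The use of a zero-one law in Theorem 3 is a standard way to rule out measurable colorings.

**Quantitative monitoring.** Henzinger and Saraç (2021) study quantitative properties obtained as upper or lower limits of verdicts on prefixes, which is how a leaf behaves under robustness. Their monotonic verdicts are monotone in *time*, whereas our leaves are monotone in the *input*. We are not aware of earlier bounds on the number of monotone leaves needed for LTL.

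## B Supplementary Material for Section 4

*Proof of Corollary 1.* We use the atoms $a,b,d,g$. Choose distinct codes $c_1,\dots,c_k\in\{a,b\}^r$ with $r=\lceil\log_2k\rceil$, and read them as sequences of singleton letters. Encode a letter $A$ over the atoms of $\varphi_k$ by the block
$$h(A)=\{g\}\ x_1\cdots x_k\ \ y_1c_1\cdots y_kc_k.$$
Here $x_i=\{a\}$ if $s_i\in A$, and $y_i=\{d\}$ if $e_i\in A$. Otherwise these letters are empty. The map $h$ is monotone, and all blocks have the same length. Define
$$\begin{aligned}
\chi_i&=a\lor\mathsf F\big(d\land\mathsf X(c_{i,1}\land\mathsf X(\cdots\land\mathsf Xc_{i,r}))\big),\\
\varphi_k'&=\mathsf{GF}\big(g\land\mathsf X(\chi_1\land\mathsf X(\cdots\land\mathsf X\chi_k))\big).
\end{aligned}$$
This formula has the stated length and number of fixpoint subformulas. At the letter $x_i$ of the $t$-th block of $h(w)$, the formula $\chi_i$ holds iff $w,t\models s_i\lor\mathsf Fe_i$. Hence $h(w)\models\varphi'_k$ iff $w\models\varphi_k$.

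Let $QV$ be a monotone leaf over the four atoms. For a non-empty finite trace $u$, consider the prefixes of $h(u)$ that end in its last block. For $Q\in\{\exists,\forall\exists\}$, put $u\in V'$ if one of them lies in $V$. For $Q\in\{\forall,\exists\forall\}$, put $u\in V'$ if all of them do.

Then $V'$ is monotone, and $w\models QV'$ iff $h(w)\models QV$. A combination defining $\varphi_k'$ therefore yields one defining $\varphi_k$ with no more leaves, and Theorem 1 applies. ∎

## C Supplementary Material for Section 5

*Proof of Lemma 3.* Each part is an induction on $\sigma$, for all positions simultaneously.

(a) Only $\sigma=\sigma_1\mathsf U\sigma_2$ is not immediate. By the induction hypothesis, the right operand of $\mathsf{touch}(\sigma)$ implies $\sigma_2\lor(\sigma_1\land\mathsf X\sigma)$, and hence $\sigma$. Finally, $\sigma_1\mathsf U\sigma$ implies $\sigma$.

(b) Let $n=c_\sigma(i)$.

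- For a literal or constant, $n=i$.
- For $\sigma_1\lor\sigma_2$, some disjunct has completion index $n$ at $i$.
- For $\sigma_1\land\sigma_2$, both conjuncts hold on $w[i..n]$. By Lemma 1, one of them has completion index $n$ at $i$.
- For $\mathsf X\sigma_1$, we have $n=c_{\sigma_1}(i+1)$.

In these cases the definition and the induction hypothesis give the claim.

For $\sigma=\sigma_1\mathsf U\sigma_2$, choose $j\in[i,n]$ such that $w[j..n]\models\sigma_2$ and $w[l..n]\models\sigma_1$ for all $l\in[i,j)$. Let $n'$ be the largest of $c_{\sigma_2}(j)$ and these $c_{\sigma_1}(l)$. Then $j\le n'\le n$, and $w[i..n']\models\sigma$ by Lemma 1. So $n'=n$.

If $c_{\sigma_2}(j)=n$, then $w[j..n]\models\mathsf{touch}(\sigma_2)$. Otherwise $c_{\sigma_1}(l)=n$ for some $l\in[i,j)$, and $w[l..n]\models\mathsf{touch}(\sigma_1)\land\mathsf X\sigma$. In both cases $\sigma_1$ holds at the preceding positions from $i$ onward, so $w[i..n]\models\mathsf{touch}(\sigma)$.

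(c) For a literal or constant, only $n=i$ is possible. For $\land$ and $\lor$, the infix $w[i..n]$ must satisfy $\mathsf{touch}(\sigma_1)$ or $\mathsf{touch}(\sigma_2)$. For $\mathsf X\sigma_1$, the infix $w[i+1..n]$ must satisfy $\mathsf{touch}(\sigma_1)$. The induction hypothesis leaves finitely many $n$.

For $\sigma=\sigma_1\mathsf U\sigma_2$, fix $y\ge i$ with $w,y\not\models\sigma$. Suppose $w[i..n]\models\mathsf{touch}(\sigma)$, with its right operand holding at $j$. As in (a), $w[l..n]\models\sigma$ for all $l\in[i,j]$. By Lemma 1, $\sigma$ holds in $w$ throughout $[i,j]$, so $j<y$.

Moreover, $w[j..n]$ satisfies $\mathsf{touch}(\sigma_1)$ or $\mathsf{touch}(\sigma_2)$. There are finitely many $j<y$, and for each of them the induction hypothesis leaves finitely many $n$. ∎

## D Supplementary Material for Section 6

*Proof of Lemma 6.* We first record two implications on finite traces:

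- $\mathsf{lo}_C(\psi)$ implies $\mathsf{hi}_C(\psi)$.
- If $C\subseteq C'$, then $\mathsf{lo}_C(\psi)$ implies $\mathsf{lo}_{C'}(\psi)$, and $\mathsf{hi}_C(\psi)$ implies $\mathsf{hi}_{C'}(\psi)$.

Both follow by induction. For a fixpoint formula, the induction hypothesis shows that $\mathsf{str}$ implies $\mathsf{wk}$ and that both grow with $C$. In the table, passing from $\mathsf{lo}$ to $\mathsf{hi}$ or enlarging $C$ never changes $\mathsf{wk}$ to $\mathsf{str}$.

Since only $C\cap\Theta(\varphi)$ matters, it now suffices to show that $w\models\varphi$ iff $w\models\exists\forall\,\mathsf{lo}_{C(w)}(\varphi)$. Fix $C=C(w)$.

Say that an LTLf formula $\Phi$ approximates $\psi$ *from below* if the following hold.

- **(L1)** For almost all $n$, every $i\le n$ with $w[i..n]\models\Phi$ has $w,i\models\psi$.
- **(L2)** If $w,i\models\psi$, then $w[i..n]\models\Phi$ for almost all $n$.

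Say that it approximates $\psi$ *from above* if the following hold.

- **(H1)** For almost all $n$, every $i\le n$ with $w,i\models\psi$ has $w[i..n]\models\Phi$.
- **(H2)** If $w,i\not\models\psi$, then $w[i..n]\not\models\Phi$ for almost all $n$.

We show by induction that $\mathsf{lo}_C(\psi)$ approximates $\psi$ from below and that $\mathsf{hi}_C(\psi)$ approximates it from above. Conditions (L1) and (L2) for $\varphi$ at $i=0$ then finish the proof.

Literals, constants and Boolean connectives are immediate. For $\mathsf X\psi$, apply the induction hypothesis at $i+1$. At $i=n$, the strong next makes (L1) vacuous and the weak next makes (H1) true.

Now let $\theta$ be a fixpoint formula, with $\alpha=\alpha_\theta$ and $\beta=\beta_\theta$.

*The formula $\mathsf{str}$ approximates $\alpha\mathsf U\beta$ from below.* For almost all $n$, condition (L1) for the operands turns any witness for $\mathsf{str}$ on $w[i..n]$ into a witness in $w$. Conversely, a witness in $w$ involves finitely many positions, and (L2) for the operands applies at each of them.

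*The formula $\mathsf{wk}$ approximates $\alpha\mathsf W\beta$ from above.* Suppose $\alpha\mathsf W\beta$ holds at $i\le n$. Then either $\alpha$ holds throughout $[i,n]$, or $\beta$ holds at some $j\in[i,n]$ with $\alpha$ on $[i,j)$. In both cases (H1) for the operands gives (H1). If $\alpha\mathsf W\beta$ fails at $i$, then $\alpha$ fails at some $j\ge i$ and $\beta$ fails throughout $[i,j]$. Applying (H2) at these finitely many positions gives (H2).

These two facts settle $\mathsf{lo}_C(\theta)$ for type $\mu$ and $\mathsf{hi}_C(\theta)$ for type $\nu$. The other reading is handled row by row.

- *Type $\mu$, $\theta\notin C$.* Then $\theta$ holds at only finitely many positions. Hence (L2) for $\mathsf{str}$ implies (H1), and (L1) implies (H2).
- *Type $\mu$, $\theta\in C$.* Then $\beta$ holds infinitely often, so $\theta$ agrees with $\alpha\mathsf W\beta$ everywhere. Thus $\mathsf{wk}$ approximates it from above.
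- *Type $\nu$, $\theta\notin C$.* Then $\mathsf G\alpha$ holds nowhere, so $\theta$ agrees with $\alpha\mathsf U\beta$ everywhere. Thus $\mathsf{str}$ approximates it from below.
- *Type $\nu$, $\theta\in C$.* Then $\theta$ fails at only finitely many positions. Hence (H2) for $\mathsf{wk}$ implies (L1), and (H1) implies (L2). ∎

## E Supplementary Material for Section 8

*Proof of Lemma 7.* With indices in $\mathbb Z_5$, let
$$\begin{aligned}
\mathit{crowd}&=\textstyle\bigvee_i(p_i\land p_{i+1}),\qquad \mathit{pair}=\bigvee_i(p_i\land p_{i+2}),\\
\mathit{go}_i&=\mathsf X\big((p_i\lor p_{i+1})\land\neg\mathit{pair}\big),\\
\mathit{stop}_i&=\mathsf X\big((p_i\land p_{i-2})\lor(p_{i+1}\land p_{i-1})\big),\\
\mathit{run}&=\textstyle\big(\bigvee_j(p_j\land\mathit{go}_j)\big)\ \mathsf U\ \big(\bigvee_j(p_j\land\mathit{stop}_j)\big),\\
\mathit{sw}&=\textstyle\bigvee_i\big(p_i\land p_{i+2}\land(\mathit{stop}_i\lor(\mathit{go}_i\land\mathsf X\,\mathit{run}))\big).
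\end{aligned}$$
We claim that $\mathsf{GF}(\mathit{crowd}\lor\mathit{sw})$ defines $L$. This is clear on traces with infinitely many crowded letters. On any other trace, consider only the positions after all crowded letters. There, every letter is empty, a singleton, or a pair $\{i,i+2\}$.

($\Rightarrow$) Suppose $\mathit{sw}$ holds at $x$ through the index $i$, and start a thread at $i$. Each use of $\mathit{go}$ makes the next letter a singleton that continues the thread. The index $j$ used by $\mathit{run}$ at that letter must therefore be the current member of the thread. The final use of $\mathit{stop}$ extends the thread to the right member of a pair. So a switch starts at $x$.

($\Leftarrow$) Given a switch that starts at $x$, restrict it to a shortest interval $[x',y']$ on which it is still a switch. Then $x'<y'$, since a letter containing both $i+2$ and $i-2=i+3$ is crowded.

No letter at a position $t$ strictly between $x'$ and $y'$ is a pair. Otherwise the thread would be its left or right member, giving a shorter switch on $[t,y']$ or on $[x',t]$. These letters are therefore singletons, and $\mathit{sw}$ holds at $x'\ge x$.

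Hence switches start at infinitely many positions iff $\mathit{sw}$ holds infinitely often. ∎
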